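# Sampling Nodes with a Quantum Crawler: A Tight Product Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A crawler explores a graph by requesting neighbor lists. We determine how many requests it needs to return a nearly uniform node when the requests may be made in quantum superposition. In the worst case over graphs with mixing time at most $t$ and average degree at most $d$, the answer for constant error is $\Theta(t\sqrt d)$. The lower bound holds on graphs of size polynomial in $t$ and $d$. It holds even if the crawler receives, for free, a small constant times $d$ independent samples from the stationary distribution. With similar allowances of free samples, we prove worst-case bounds of $\Theta(t/\sqrt\rho)$ for finding a marked set of stationary mass $\rho$, $\Omega(t/\epsilon)$ for estimating a stationary average, and $\Omega(t\sqrt d/\epsilon)$ for estimating the average degree. The last two are tight up to one logarithmic factor. The main tool is a simulation theorem: on a large sparse block graph, a quantum crawler can be simulated using only a routine that runs the underlying Markov chain forward.

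**Keywords.** uniform sampling, mixing time, quantum query complexity, quantum walks, lower bounds.

## 1. INTRODUCTION

Many measurements of a large network reduce to drawing random nodes from it. When the network can only be crawled, the standard method has two stages. A random walk produces a node with probability proportional to its degree, and a rejection step removes the bias. The cost is the length of one walk times the number of attempts.

Chierichetti, Dasgupta, Kumar, Lattanzi, and Sarlós [10] bounded this cost by about $t_{\rm mix}\cdot d_{\rm avg}$. They conjectured that the two factors must multiply for every algorithm. Chierichetti and Haddadan [11] proved this for classical algorithms.

**Quantum crawling.** Quantum algorithms seem well placed to break the product. Amplitude amplification [8] takes the square root of the number of attempts. Quantum walks [18, 24] also take the square root of the cost of an attempt: they find a marked set of stationary mass $\rho$ in $O(\sqrt{t_{\rm mix}/\rho})$ steps. This suggests a cost near $\sqrt{t_{\rm mix}d_{\rm avg}}$ for uniform sampling.

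A quantum walk, however, starts from a coherent superposition over the whole graph. A crawler starts from a few nodes, which at best are classical samples from the stationary distribution. The same is true in Markov chain Monte Carlo, where the graph is given by a program that can be run in superposition. We ask how much of the quantum speedup is available from such a start.

**Our contributions.** We show that amplitude amplification over ordinary random walks is optimal in the worst case, up to a logarithmic factor for the estimation tasks. In the table, $t$ and $d$ are upper bounds on the mixing time and the average degree, and $C$ is an absolute constant. Each lower bound holds even if the crawler is given the stated number of independent stationary samples.

| Task | Quantum queries | Free samples allowed |
|---|---|---|
| Nearly uniform node | $\Theta(t\sqrt d)$ | $d/C$ |
| Marked node, stationary mass $\ge\rho$ | $\Theta(t/\sqrt\rho)$ | $1/(C\rho)$ |
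| Stationary average, additive error $\epsilon$ | $\Omega(t/\epsilon)$, $O((t/\epsilon)\log\frac1\epsilon)$ | $1/(C\epsilon^2)$ |
| Average degree, relative error $\epsilon$ | $\Omega(t\sqrt d/\epsilon)$, $O((t\sqrt d/\epsilon)\log\frac d\epsilon)$ | $d/(C\epsilon^2)$ |

The lower bounds count queries and allow unlimited computation. They assume that $t$, $d$, $1/\rho$ and $1/\epsilon$ are at least $C$. The hard graphs have size and maximum degree polynomial in these parameters, and their node labels have $O(\log n)$ bits.

Since stationary samples are supplied, the factor $t$ is not the cost of reaching equilibrium. The proof must charge it once for each round of amplification, against an algorithm that need not work in rounds. We do this in three steps.

1. We show that a crawler on a sparse block graph can be simulated with forward steps of a Markov chain on the blocks. The simulator never needs the reverse steps on which quantum walks rely.
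2. We show that with forward steps alone, crossing a path of length $L$ takes $\Omega(L^2)$ quantum queries. An induction over scales avoids any logarithmic loss.
3. We hide one bit behind each of many such paths and combine the costs with the adversary bound.

## 2. PRELIMINARIES

Let $G=(V,E)$ be a connected simple graph with $n$ nodes and $m$ edges, and let $d_{\rm avg}=2m/n$. Each node may carry a bit, its *mark*. We write $\|\cdot\|$ for the Euclidean and operator norms.

**Random walk basics.** Let $P$ be the lazy random walk on $G$. Its stationary distribution is $\pi(v)=\deg(v)/2m$. The mixing time $t_{\rm mix}$ is the first time at which the walk is within total variation distance $1/4$ of $\pi$ from every start. (We fix a constant accuracy, as in [11]; the default in [10] is $1/n^2$.) Let $\mathcal G(t,d)$ be the class of graphs with $t_{\rm mix}\le t$ and $d_{\rm avg}\le d$.

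We use two known facts. First, the separation bound for reversible chains [17] gives, for $\epsilon\le1/2$, $t\ge t_{\rm mix}$ and a suitable $T=O(t\log(1/\epsilon))$,
$$P^T(u,v)\ge(1-\epsilon)\pi(v)\quad\text{for all }u,v.\tag{1}$$
Second, Peres and Sousi [22] proved
$$t_{\rm mix}=\Theta\Big(\max_{u,\ A:\,\pi(A)\ge1/4}\mathrm E_u[\text{time to hit }A]\Big).\tag{2}$$

**Access model and parameters.** The nodes form an unknown subset of a known label set. For a label $x$, the string $\mathrm{ans}(x)$ consists of the indicator vector of its neighbors, a bit saying that $x$ is a node, and its mark. It is zero if $x$ is not a node. A *query* applies
$$|x\rangle|y\rangle\mapsto|x\rangle|y\oplus\mathrm{ans}(x)\rangle.$$
In the Hadamard basis for the second register, a query multiplies $|x\rangle|z\rangle$ by $(-1)^{z\cdot\mathrm{ans}(x)}$. Degree queries, queries to a sorted neighbor list, and quantum walk steps each cost $O(1)$ of these queries.

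A *crawler* is a quantum algorithm with this oracle. It knows the parameters of its task and receives some nodes as *seeds*. Its cost is the worst-case expected number of queries. Our upper bounds use one arbitrary seed. Our lower bounds allow *stationary seeds*, which are independent samples from $\pi$, and require correctness only on average over those seeds.

**The adversary bound.** Let $f$ be a partial Boolean function on strings over a finite alphabet. Let $Q(f)$ be its quantum query complexity with error $1/3$. Consider real matrices with rows indexed by $f^{-1}(0)$ and columns by $f^{-1}(1)$. Let $\Delta_i(X,Y)=1$ if $X_i\ne Y_i$ and $0$ otherwise, and let $\circ$ be the entrywise product. Then, with absolute constants [15; 16, Theorem 1.1],
$$Q(f)=\Theta\big(\max\{\|\Gamma\|:\ \|\Gamma\circ\Delta_i\|\le1\text{ for all }i\}\big).\tag{3}$$

We need two consequences. Both are standard in substance [4, 15], and we prove the forms that we use. An algorithm may control each query on a qubit. Its *load* on an input is the sum, over its queries, of the probability that the control is on.

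**LEMMA 1.** *Suppose an algorithm computes $f$ with error at most $1/3$ and has load at most $W_e$ on $f^{-1}(e)$, for $e=0,1$. Then $Q(f)=O(\sqrt{W_0W_1})$.*

PROOF. Purify the algorithm's randomness. Take an optimal $\Gamma$ with top singular vectors $u,v$. Let $\psi_X$ be the current state on input $X$, and track
$$\Phi=\sum_{X,Y}\Gamma(X,Y)u_Xv_Y\langle\psi_X|\psi_Y\rangle.$$
We use the inequality $|\sum A(X,Y)\langle a_X|b_Y\rangle|\le\|A\|(\sum\|a_X\|^2)^{1/2}(\sum\|b_Y\|^2)^{1/2}$.

Initially $\Phi=\|\Gamma\|$. At the end, splitting by the output bit gives $|\Phi|\le\frac{2\sqrt2}3\|\Gamma\|$.

The part of a query that reads position $i$ changes only terms with $X_i\ne Y_i$. Apply the inequality to each $\Gamma\circ\Delta_i$ and sum by Cauchy–Schwarz. This shows that a query changes $\Phi$ by at most $2\sqrt{w_0w_1}$, where $w_0$ and $w_1$ are its control probabilities averaged with weights $u_X^2$ and $v_Y^2$. The total change is therefore at most $2\sqrt{W_0W_1}$. Now use (3). □

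**LEMMA 2.** *Let $0\le j<D$. Given $D$ inputs to $f$, of which either $j$ or $j+1$ have value $1$, deciding which case holds takes $\Omega(Q(f)\sqrt{(j+1)(D-j)})$ queries.*

PROOF. Take $\Gamma,u,v$ as above. For tuples that differ in exactly one input, where they hold $X$ and $Y$, let the entry of $\Gamma'$ be $\Gamma(X,Y)$. Let all other entries be zero. Each $\Gamma'\circ\Delta_i$ is a direct sum of copies of one matrix $\Gamma\circ\Delta_{i'}$, padded with zeros, so it has norm at most one.

For each pattern of $D$ values, form the tensor product with $u$ at the zeros and $v$ at the ones. Let $u'$ and $v'$ be the normalized sums over patterns of weight $j$ and $j+1$. Then
$$u'^{\top}\Gamma'v'=\frac{\binom Dj(D-j)}{\sqrt{\binom Dj\binom D{j+1}}}\,\|\Gamma\|=\sqrt{(j+1)(D-j)}\,\|\Gamma\|.\qquad\square$$

## 3. UNIFORM SAMPLING

We give the algorithm for a general prescribed distribution. Let $\varphi:V\to[0,1]$ be computable from one query, and let $\pi(\varphi)=\sum_v\pi(v)\varphi(v)$. The target is $\pi(v)\varphi(v)/\pi(\varphi)$. The choice $\varphi=1/\deg$ gives the uniform distribution, with $\pi(\varphi)=1/d_{\rm avg}$.

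```
Algorithm 1  Amplified rejection sampling.
Input: a seed s and a walk length T
  Walk T steps from s classically, ending at x.
  Define a trial: walk T steps from x and accept the
    endpoint v with probability φ(v).
  Amplify the trial until it accepts, and output v.
```

**THEOREM 3.** *Suppose $t_{\rm mix}\le t$, $\pi(\varphi)\ge\rho$ and $\epsilon\le1/2$. With $T$ as in (1), Algorithm 1 samples within total variation distance $2\epsilon$ of the target using $O(t\log(1/\epsilon)/\sqrt\rho)$ expected queries. In particular, uniform sampling on $\mathcal G(t,d)$ with constant error costs $O(t\sqrt d)$.*

PROOF. A trial can be run coherently with $O(T)$ queries by storing its trajectory. By (1), it accepts with probability $Z(x)=(P^T\varphi)(x)\ge\rho/2$. Amplitude amplification [8] produces its output conditioned on acceptance, using $O(Z(x)^{-1/2})$ expected runs of the trial and its inverse.

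The probability of returning $v$ is
$$\sum_xP^T(s,x)\frac{P^T(x,v)\varphi(v)}{Z(x)}\ge(1-\epsilon)^2\pi(v)\varphi(v)\sum_x\frac{\pi(x)}{Z(x)}\ge(1-\epsilon)^2\frac{\pi(v)\varphi(v)}{\pi(\varphi)}.$$
The last step is Jensen's inequality together with $\pi(Z)=\pi(\varphi)$. □

## 4. LOWER BOUNDS

Sections 4.1 and 4.2 prove two independent ingredients. Section 4.3 combines them in a pair of random graphs, and Section 4.4 deduces the bound for uniform sampling.

### 4.1 Simulating a crawler with forward steps

Let $K$ be a symmetric stochastic matrix on a finite set $B$ of *types*, each of which has a mark. Fix integers $c\ge1$, $w\ge100c$ and $M\ge w|B|$. Fix $k\ge1$ distinct seeds in $[M]$ and a type for each.

The *block graph* is generated as follows. Every other label independently receives each type $b\in B$ with probability $\mu_b=w/M$. Otherwise it receives type $\bot$ and is not a node. Two nodes of types $a,b$ are joined independently with probability
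$$p_{ab}=cK(a,b)/w.$$
We put $p_{ab}=0$ if either type is $\bot$. A node has the mark of its type.

A *generator* is a map $g:\Sigma\times\Omega\to\Sigma$ on finite sets of states and coins. It comes with $k$ known start states and a known mark for every state. It *realizes* the block graph if some map $\tau$ from the reachable states to $B$ has the following properties:

- it sends the start states to the types of the seeds;
- it preserves marks;
- for each reachable $\sigma$ and a uniform coin $\omega$, the type $\tau(g(\sigma,\omega))$ has distribution $K(\tau(\sigma),\cdot)$.

Our simulator will query $g$, but it will not know $\tau$. Its analysis needs an estimate for tensor powers.

**LEMMA 4.** *Let $u,\tilde u$ be real orthogonal matrices and $|\emptyset\rangle$ a real unit vector, with $\|u-\tilde u\|\le\alpha\le1$ and $\|(u-\tilde u)|\emptyset\rangle\|\le\beta$. On the $r$-fold tensor power, let $N'$ count the factors orthogonal to $|\emptyset\rangle$. For every $\psi$, possibly entangled with other registers,*
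$$\|(u^{\otimes r}-\tilde u^{\otimes r})\psi\|\le(2\alpha+4\beta\sqrt r)\,\|(N'+1)\psi\|.$$

PROOF. For $v\perp\emptyset$, let $C_v=\sum_y(|v\rangle\langle\emptyset|)_y$, where the subscript names the factor. This operator raises $N'$ by one. Each set of $s+1$ occupied positions arises from $s+1$ smaller sets, and each set has at most $r$ extensions. By Cauchy–Schwarz,
$$\|C_v\psi\|\le\|v\|\sqrt{r(s+1)}\,\|\psi\|\quad\text{when }N'\psi=s\psi.\tag{4}$$

Write $\tilde u^{-1}u=e^A$ using the principal logarithm. Then $A$ is real and antisymmetric. Also $\|A\xi\|\le2\|(u-\tilde u)\xi\|$ for all $\xi$, because $|\theta|\le2|e^{i\theta}-1|$ on $[-\pi,\pi]$. The quantity to be bounded is
$$\|(e^{\sum_yA_y}-I)\psi\|\le\Big\|\sum_yA_y\psi\Big\|.$$

The vector $v=A|\emptyset\rangle$ is orthogonal to $\emptyset$ and has norm at most $2\beta$. Let $A'$ be the compression of $A$ to $\emptyset^\perp$. Then $\sum_yA_y=\sum_yA'_y+C_v-C_v^\dagger$. The first term preserves the set of occupied positions and contributes at most $2\alpha\|N'\psi\|$. The other two are bounded by (4). □

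**THEOREM 5.** *For every crawler that makes at most $q$ queries and outputs a bit, there is an algorithm making $2q$ queries to $g$ with the following property. Whenever $g$ realizes the block graph, the algorithm's acceptance probability differs from the crawler's, averaged over the block graph, by*
$$O\left(q\sqrt{\frac{w|B|}M}+\frac{qc(k+q^2c)}{\sqrt w}\right).$$
*The algorithm does not depend on $\tau$ or on which types are marked.*

The error does not depend on $|\Sigma|$, so the generator may be far larger than the graph. The proof uses the compressed oracle idea of Zhandry [26], in its form for product distributions [14].

PROOF. *The simulator.* A *forest* $F$ is a set of labels containing the seeds, in which every other member has a parent and following parents leads to a seed. The simulator keeps a superposition of forests with a coin $\omega_y$ on every non-seed $y$. The coins define states $\sigma_y=g(\sigma_{\mathrm{parent}(y)},\omega_y)$, beginning with the start states. Initially the forest contains only the seeds.

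On a phase query $(x,z)$ with $x\notin F$, the simulator does nothing. If $x\in F$, let $F_x$ be $F$ with the childless children of $x$ removed, and call the labels outside $F_x$ *free*. The forests with a given $F_x$, including its coins, span a tensor product with one register for each free label $y$. This register holds $|\emptyset\rangle$ if $y$ is absent and $|\omega\rangle$ if $y$ is a child of $x$ with coin $\omega$. Let $|\kappa\rangle$ be the uniform superposition of coins, and put
$$\tilde u=2|\eta\rangle\langle\eta|-I,\qquad|\eta\rangle=\sqrt{1-c/M}\,|\emptyset\rangle-\sqrt{c/M}\,|\kappa\rangle.$$
The simulator does three things:

1. It applies $\tilde u$ to every free $y$ with $z_y=1$.
2. It applies the sign $(-1)^{z_y}$ for every neighbor $y$ of $x$ in $F_x$.
3. It applies the signs for the last two bits of the answer, treating $x$ as a node with the mark of $\sigma_x$.

This defines a unitary $\tilde U$.

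To implement $\tilde U$, keep $\sigma_y$ in a cache for each $y$ that has a child. Compute $\sigma_x$ into a scratch register from its parent's cache with one query, or directly if $x$ is a seed. If $x$ has a child, use the scratch value to erase the cache of $x$. Apply the three operations. If $x$ now has a child, copy the scratch value into its cache. A second query erases the scratch register. No other cache changes, so we omit the caches from now on.

*From coins to types.* A *typed forest* has a type in place of each coin, with $K$ positive along every edge. Map it to the uniform superposition of the coin assignments that induce its types under $\tau$. A child of type $b$ below a parent of type $a$ has exactly $|\Omega|K(a,b)$ admissible coins, whatever the parent's state.

This map is an isometry. Once the coins on $F_x$ are fixed, it acts separately on each free register. If $x$ has type $a$, it fixes $|\emptyset\rangle$ and sends
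$$|\kappa_a\rangle=\sum_b\sqrt{K(a,b)}\,|b\rangle$$
to $|\kappa\rangle$. We may therefore regard $\tilde U$ as acting on typed forests, with $\kappa_a$ in place of $\kappa$. Let $N$ be the number of labels in the forest.

*The true oracle.* Purify the random graph, using a type register for each label and a qubit for each pair. A non-seed type register starts in $|\mu\rangle=\sum_{b\in B\cup\{\bot\}}\sqrt{\mu_b}|b\rangle$. Controlled on the types $a,b$ of a pair, change the basis of its qubit to
$$|0\rangle=\sqrt{1-p_{ab}}\,|\text{absent}\rangle+\sqrt{p_{ab}}\,|\text{present}\rangle,$$
$$|1\rangle=-\sqrt{p_{ab}}\,|\text{absent}\rangle+\sqrt{1-p_{ab}}\,|\text{present}\rangle.$$
This does not affect the crawler's output. All pair qubits now start in $|0\rangle$.

Let $U$ be the true query. If $x$ has type $a$, then $U$ applies the signs for the last two answer bits. For every $y\ne x$ with $z_y=1$, it also applies
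$$u=\sum_b|b\rangle\langle b|\otimes(2|\eta_b\rangle\langle\eta_b|-I),\qquad|\eta_b\rangle=\sqrt{1-p_{ab}}\,|0\rangle-\sqrt{p_{ab}}\,|1\rangle,$$
to the type register of $y$ and the qubit of $\{x,y\}$.

Define an isometry $J$ from typed forests to this space. Members of the forest have their given types, and the other type registers hold $|\mu\rangle$. Forest edges hold $|1\rangle$, and the other pairs hold $|0\rangle$. The true initial state is the image of the simulated one. We claim that for every unit vector $\psi$,
$$\|(UJ-J\tilde U)\psi\|\le2\sqrt{w|B|/M}+\frac{22c}{\sqrt w}\,\|N\psi\|.\tag{5}$$

*Proof of (5).* Both queries preserve $(x,z)$, so fix it. Suppose first that $x\notin F$. The type register of $x$ is then in $|\mu\rangle$, and $U$ acts trivially on its $\bot$ component. This gives the first term.

Now suppose that $x\in F$. Fix its type $a$ and the set of forest edges not incident to $x$. Both queries preserve these data, so the errors for different choices are orthogonal. The data determine the labels of $F_x$: they are $x$, the seeds, and the endpoints of the fixed edges.

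Put $p=c/w$ and $Z=I\otimes\mathrm{diag}(1,-1)$. For $y\in F_x\setminus\{x\}$, the simulator applies $Z$ where the true query applies $u$. Since $\|u-Z\|\le2\sqrt p$, these labels contribute at most $2\sqrt p\,\|N\psi\|$.

For a free label, $J$ identifies $|\emptyset\rangle$ with $|\mu\rangle|0\rangle$ and $|b\rangle$ with $|b\rangle|1\rangle$. Extend $\tilde u$ by $Z$ on the orthogonal complement of these vectors. Then $\|\tilde u-Z\|=2\sqrt{c/M}$, so $\|u-\tilde u\|\le4\sqrt p$. The identity $\mu_bp_{ab}=(c/M)K(a,b)$ gives
$$\|(u-\tilde u)|\emptyset\rangle\|^2=4\sum_{b\in B\cup\{\bot\}}\mu_b\Big(p_{ab}-\frac cM\Big)^2+\frac{4c}M\sum_{b\in B}K(a,b)\Big(\sqrt{1-p_{ab}}-\sqrt{1-c/M}\Big)^2\le\frac{8pc}M.$$
Here the first sum is the variance of a variable in $[0,p]$ with mean $c/M$.

Apply Lemma 4 to the at most $M$ free labels with $z_y=1$, noting that $N'+1\le N$. They contribute at most $(8\sqrt p+12\sqrt{pc})\|N\psi\|$. As $\sqrt{pc}=c/\sqrt w$, this proves (5).

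*The size of the forest.* On a free register,
$$\tilde u=Z\exp\big(\theta(|\kappa_a\rangle\langle\emptyset|-|\emptyset\rangle\langle\kappa_a|)\big),\qquad\theta=2\arcsin\sqrt{c/M}\le\pi\sqrt{c/M}.$$
Thus, up to diagonal signs, $\tilde U=e^{A-A^\dagger}$ for an operator $A$ that raises $N$ by one. By (4), $A$ has norm at most $\pi\sqrt{cs}$ on the subspace $N=s$. Let $\psi_s$ be the component of the state in that subspace. Along the path $e^{\lambda(A-A^\dagger)}$,
$$\frac{d}{d\lambda}\langle N^2\rangle\le2\sum_{s\ge1}(2s+1)\pi\sqrt{cs}\,\|\psi_s\|\|\psi_{s+1}\|\le6\pi\sqrt c\,\langle N^{3/2}\rangle\le6\pi\sqrt c\,\langle N^2\rangle^{3/4}.$$
So $\langle N^2\rangle^{1/4}$ grows by at most $5\sqrt c$ per query. The crawler's own operations commute with $N$. Every simulated state therefore has $\|N\psi\|\le(\sqrt k+5q\sqrt c)^2$. Summing (5) over the $q$ simulated queries proves the theorem. □

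### 4.2 An $\Omega(L^2)$ lower bound for crossing a path

A *machine* has a finite set of states, one of which is a known start state. Each state has two successors, indexed by a coin $\pm1$, and a tag in $\{\text{blank},\text{bottom},0,1\}$. A query to a state returns its successors and its tag. A state is *reachable* if it can be reached from the start by transitions out of blank states.

A machine is an *$L$-corridor with secret $e$* if its reachable states can be given heights in $\{-L,\dots,L\}$ so that:

- the start has height $0$;
- a state of height $h$ with $|h|<L$ is blank, and its successors have heights $h-1$ and $h+1$ in some order;
- states of height $-L$ have tag bottom, and states of height $L$ have tag $e$.

The heights are not part of the input. A machine is *blank* if all its tags are blank.

**THEOREM 6.** *For every power of two $L$, there is a state set on which computing the secret of an $L$-corridor takes $\Omega(L^2)$ quantum queries.*

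PROOF. Let $E(L)$ be the maximum, over state sets, of the quantum query complexity of distinguishing $L$-corridors from blank machines. It is a positive integer, and running the machine with random coins shows that it is $O(L^2)$.

An algorithm for the secret also solves this problem, with a constant factor more queries. Overwrite all tags $0$ and $1$ by one random bit, and test whether the algorithm returns that bit. It does so with probability at least $2/3$ on a corridor and exactly $1/2$ on a blank machine.

It therefore suffices to prove, for an absolute constant $\theta\in(0,1)$,
$$E(2L)\ge\min\{\theta L^2,\ 4E(L)\}.\tag{6}$$
Induction then gives $E(L)\ge\theta L^2/4$. Suppose that $q=E(2L)<\theta L^2$. Let $X$ be an $L$-corridor or a blank machine, on a state set that attains $E(L)$.

*Doubling the length.* We build a machine $Y$. It has *outer* states $-L+1,\dots,L-1$, all blank, and it starts at $0$. It also has *inner* states $(+,\sigma)$ and $(-,\sigma)$ for each state $\sigma$ of $X$.

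An outer state adds the coin to its value. On reaching $\pm L$, it moves to $(\pm,\text{start})$. Inner states copy the transitions and tags of $X$, with two exceptions. The states $(+,\sigma)$ with $\sigma$ tagged bottom, and $(-,\sigma)$ with $\sigma$ tagged by a bit, are blank and have the successors of the outer state $0$.

If $X$ is blank, so is $Y$. If $X$ is an $L$-corridor, then $Y$ is a $2L$-corridor, in which $(\pm,\sigma)$ has height $\pm L$ plus the height of $\sigma$. Let $\Sigma$ and $g$ be the state set and transition map of $Y$.

*Hiding the states.* We give the states random names, a device familiar from [12]. Let $\Lambda$ be large. For each word $u\in\{\pm1\}^{\le q}$, independently choose a uniform sign $r_u$ and a uniform injection $\nu_u:\Sigma\to[\Lambda]$. For the empty word, condition the start state to receive the name $1$.

Define a machine $Y^*$ on pairs $(u,\lambda)$, starting at $(\text{empty word},1)$. The pair $(u,\nu_u(\sigma))$ has the tag of $\sigma$. On coin $\omega$, it moves to
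$$\big(u',\ \nu_{u'}(g(\sigma,r_u\omega))\big),$$
where $u'$ is $u$ followed by $\omega$ if $|u|<q$, and $u'=u$ otherwise. Every other pair is *dead*: it is blank and is its own successor. Like $Y$, the machine $Y^*$ is blank or a $2L$-corridor according to $X$.

Run a $q$-query distinguishing algorithm on $Y^*$. Each query can be answered with two queries to $X$, controlled on the queried pair being the name of an inner state. This decides $X$ with error at most $1/3$ and load at most $2q$.

*The load on a blank input.* Fix a blank $X$. Let $\sigma_u$ be the state of $Y$ underlying the state that $Y^*$ reaches on the coin sequence $u$, and let $\lambda_u=\nu_u(\sigma_u)$. For nonempty $u$, these names are independent and uniform, and they are independent of the signs.

We use a hybrid argument [7]. Let $O_i$ agree with $Y^*$ on the pairs $(u,\lambda_u)$ with $|u|<i$, and treat all other pairs as dead. Since all tags are blank, $O_i$ depends only on the names $\lambda_u$ with $|u|\le i$. Let $\phi_i$ be the state before query $i$ when the earlier queries are answered by $O_1,\dots,O_{i-1}$. It depends only on the names with $|u|<i$.

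Condition on those names and on all the signs. Any fixed pair, other than the pairs $(u,\lambda_u)$ with $|u|<i$, is dead except with probability at most $|\Sigma|/(\Lambda-1)$. Hence the expected squared distance between applying $Y^*$ and applying $O_i$ to $\phi_i$ is at most $4|\Sigma|/(\Lambda-1)$. By telescoping, the expected distance between $\phi_i$ and the true state tends to zero as $\Lambda\to\infty$.

Up to a vanishing probability, the query in $\phi_i$ names an inner state only if it is a pair $(u,\lambda_u)$ with $|u|<i$ and $\sigma_u$ inner. The state $\phi_i$ and the names are jointly independent of the signs. For a fixed $u$, the signs make the steps along $u$ independent and uniform. So $\sigma_u$ is inner only if a simple random walk reaches $\pm L$ within $q$ steps. By Kolmogorov's inequality, this has probability at most $q/L^2<\theta$.

For large $\Lambda$, the load on every blank input is thus at most $4\theta q$. Lemma 1 gives $E(L)=O(q\sqrt\theta)$, which is at most $q/4$ when $\theta$ is small enough. This proves (6). □

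### 4.3 Two graphs that are hard to distinguish

Let $L$ be a power of two, and let $j\ge0$ and $D\ge2j+1$ be integers. Put
$$S=D(2j+1),\qquad R=S^2,\qquad k=\lfloor S/1000\rfloor.$$
We assume that $S$ exceeds a large absolute constant. Take an integer $c\ge(LS)^{20}$, and put $w=c^5$, $M=c^6$ and $\delta=c^{-1/3}$. Terms written $o(1)$ tend to zero as $c\to\infty$, uniformly in the other parameters.

The types are pairs $(i,h)$, consisting of a *leg* $i\in[2DR]$ and a *height* $h\in\{0,\dots,4L-1\}$. The chain $K$ moves up or down with equal probability. An up move at the top height stays in place. A down move at height $0$ keeps the height and redraws the leg uniformly. This matrix is symmetric.

For $e\in\{0,1\}$, declare a fraction
$$p_e=\frac{2j+e}{2D}\le\frac12$$
of the legs *active*. A type is marked if its leg is active and its height is at least $2L$. Let $H_e$ be the block graph whose $k$ seeds have uniformly random distinct labels and independent uniform types. By symmetry, given the graph, the seeds are a uniform tuple of distinct nodes.

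Let $G_e$ be $H_e$ with $c$ leaves attached to each marked node. Hiding many leaves in this way follows [10, 11]. We relabel a node $x$ as $(x,0)$ and label its leaves $(x,1),\dots,(x,c)$. A query to $G_e$ then costs two queries to $H_e$.

**LEMMA 7.** *With probability $1-o(1)$:*

*(i) each type has $(1\pm\delta)w$ nodes, and all degrees in $H_e$ are $(1\pm\delta)c$;*

*(ii) $H_e$ and $G_e$ are connected and have mixing time $O(L^2)$;*

*(iii) if $p_e>0$, then $G_e$ has average degree $(1\pm O(\delta))(2+2/p_e)$, and a $1-o(1)$ fraction of its nodes are leaves.*

PROOF. Put $\gamma=\sqrt{(\log c)/c}$. Chernoff bounds give (i), with the smaller relative error $O(\gamma)$.

The marked fraction of $H_e$ is then $f=(1\pm O(\delta))p_e/2$. For each node of $H_e$, the graph $G_e$ has on average $1+fc$ nodes and total degree $(1\pm\delta)c+2fc$. If $p_e>0$, then $1/(fc)\le\delta$, which gives (iii).

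For (ii), drive two copies of $K$ with the same moves and the same redrawn legs. Their heights stay ordered, and they coalesce when the higher copy makes a down move at height $0$. This takes $O(L^2)$ expected steps. So for some $T=O(L^2)$, every row of $K^T$ is within total variation distance $1/100$ of uniform.

Let $V_b$ be the set of nodes of type $b$. Define
$$\bar W(x,y)=\frac{K(a,b)}{\sqrt{|V_a||V_b|}}\qquad(x\in V_a,\ y\in V_b).$$
This is an isometric copy of $K$, so $\|\bar W\|=1$ and $\bar W^T$ has the same form with $K^T$ in place of $K$.

The matrix Bernstein inequality [25] applies to a graph with $n$ nodes, independent edges, and expected degrees at most $\Delta$, where $\Delta\ge\log n$. With probability $1-o(1)$, its adjacency matrix is within $O(\sqrt{\Delta\log n})$ of its mean in norm. Apply this conditionally on the types. Together with the concentration of degrees and type sizes, it shows that the non-lazy walk $W$ on $H_e$ satisfies $\|W-\bar W\|=O(\gamma)\le\delta$.

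Every probability vector $\nu$ has $\|\nu\bar W\|\le2/\sqrt w$, and hence $\|\nu W\|\le\delta\|\nu\|+2/\sqrt w$. After eight steps from any start, the distribution $\nu$ has norm at most $5/\sqrt w$. Since $\|W^T-\bar W^T\|\le2T\delta$,
$$\|\nu W^T-\nu\bar W^T\|_1=O\big(T\delta\sqrt{|B|}\big)=o(1).$$
After $T+8$ steps, the walk is therefore within $1/100+o(1)$ of uniform. It follows that $H_e$ is connected and that every set containing $1/30$ of its nodes is hit in $O(L^2)$ expected steps. Now (2) bounds the mixing time of $H_e$.

The walk on $G_e$, with excursions to leaves deleted, is the walk on $H_e$. Each of its moves takes $O(1)$ expected steps. The leaves have stationary mass at most $1/6+o(1)$, and every other node has mass at most $(2+o(1))/|V(H_e)|$. A set of mass $1/4$ thus contains at least $1/30$ of the nodes of $H_e$, and (2) applies again. □

**THEOREM 8.** *Suppose a crawler receives the $k$ seeds and their marks, makes at most $q$ queries, and has acceptance probabilities on $H_0$ and $H_1$ that differ by at least $1/4$. Then $q=\Omega(L^2\sqrt S)$.*

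PROOF. We may assume $q\le L^2\sqrt S$, so the error in Theorem 5 is $o(1)$. Suppose we are given $D$ corridors of length parameter $L$, of which $j+e$ have secret $1$. By Theorem 6 and Lemma 2, finding $e$ takes $\Omega(L^2\sqrt S)$ queries, since $(j+1)(D-j)\ge S/4$. We will find it with $O(q)$ queries.

Assign each input corridor to $R$ legs. Assign known corridors to the other $DR$ legs, with secret $1$ on exactly $jR$ of them. Call a leg active if its secret is $1$. The active fraction is then $p_e$.

*The generator.* A coin consists of a sign and a leg. There are *open* states $(i,h,b)$, with $b\in\{0,1,?\}$, and *hidden* states $(i,\sigma)$, where $\sigma$ is a state of the corridor on leg $i$.

- An open state moves according to $K$. It keeps $b$, except that $b$ becomes $?$ when the leg is redrawn.
- An open state with $b={?}$ that arrives at height $L$ becomes $(i,\text{start})$.
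- A hidden state follows its corridor. If the next state has tag bottom, it becomes $(i,0,?)$. If the next state has a bit $b$ as its tag, it becomes $(i,2L,b)$.

The marked states are the open states with $h\ge2L$ and $b=1$. Give an open state the type $(i,h)$. Give a hidden state the leg $i$ and the height $L$ plus its corridor height. Every reachable open state with $h\ge2L$ carries the secret of its leg, so this assignment preserves marks. The types move according to $K$. A query to the generator costs $O(1)$ corridor queries.

*The seeds.* Choose the seed labels uniformly, and choose the seed types independently and uniformly from the known legs. Start from the corresponding open states, with their known secrets filled in. This requires no queries.

These seed types have a slightly different distribution from those in $H_e$. Since $K$ is invariant under permutations of the legs, seeds on distinct legs affect the distribution of the instance only through their heights and the activity of their legs. Our activity bits are independent with mean $p_0$, whereas in $H_e$ they have mean $p_e$. The relative entropy per bit is at most
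$$\frac{(p_1-p_0)^2}{p_1(1-p_1)}\le\frac1S.$$
Pinsker's inequality and a union bound for repeated legs show that the two instances are within total variation distance
$$\sqrt{k/(2S)}+k^2/(DR)<0.03.$$

Apply Theorem 5. With $O(q)$ corridor queries, we reproduce the crawler's acceptance probability on $H_e$ to within $0.03+o(1)$. A constant number of repetitions determines $e$. □

**LEMMA 9.** *Suppose a crawler with $k'\le S/10^6$ stationary seeds makes at most $q$ queries. If its acceptance probabilities differ by at least $0.3$ between $H_0$ and $H_1$, or between $G_0$ and $G_1$, then $q=\Omega(L^2\sqrt S)$.*

PROOF. By Lemma 7(i) and $k\delta=o(1)$, the $k$ seeds are within distance $o(1)$ of independent stationary samples of $H_e$.

For $G_e$, keep each marked seed, and keep each unmarked seed with probability $1/3$. With probability $1/3$, replace a marked seed by one of its leaves, chosen uniformly. An unmarked node, a marked node, and the set of leaves of a marked node now have weights in the ratio $1:2:1$. These are the stationary weights up to a factor $1\pm O(\delta)$. Producing $k'$ samples uses at most $3k'$ seeds in expectation, so we run out with probability at most $0.01$.

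In either case the gap remains above $1/4$, and Theorem 8 applies. □

### 4.4 An $\Omega(t\sqrt d)$ lower bound

Here and in Section 5, $C$ is a sufficiently large absolute constant. We choose $L$ with $L^2=\Theta(t)$ so that Lemma 7 gives $t_{\rm mix}\le t$. Unless stated otherwise, we take $c=(LS)^{20}$. The hard graphs then have $n=(tS)^{O(1)}$ nodes and at most $n^2$ labels.

We stop a crawler of expected cost $q$ after $100q$ queries. On graphs satisfying its promise, this changes its output distribution by at most $0.01$.

**THEOREM 10.** *Let $t,d\ge C$. Suppose a crawler with $\lfloor d/C\rfloor$ stationary seeds samples within total variation distance $1/4$ of uniform on every graph in $\mathcal G(t,d)$ with at most $(td)^C$ nodes. Then its cost is $\Omega(t\sqrt d)$.*

PROOF. Take $j=0$ and $D=S=\lfloor d/5\rfloor$. By Lemma 7, with probability $1-o(1)$ the graph $G_1$ lies in $\mathcal G(t,d)$ and almost all its nodes are leaves.

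Run the stopped crawler, query its output, and accept if the output is one of the attached leaves. On $G_1$, this accepts with probability at least $0.74-o(1)$. On $G_0$, which has no attached leaves, it never accepts. Lemma 9 gives the bound. □

The allowance of seeds is optimal up to a constant. Given $\lceil5d\rceil$ stationary seeds, draw a uniform number in $[0,1]$ for each, and accept a seed $v$ if its number is below $1/\deg(v)$. Some seed is accepted with probability at least $1-e^{-5}$, and accepted seeds are uniform nodes. Quantum search [8] finds one with $O(\sqrt d)$ queries. Thus the whole factor $t$ disappears when the number of seeds grows from $d/C$ to $5d$.

## 5. OTHER EXTENSIONS

The same graphs give lower bounds for other uses of a random walk. In this section, success means success with probability at least $2/3$.

### 5.1 Search and prescribed distributions

**THEOREM 11.** *Let $t\ge C$ and $\rho\le1/C$. Suppose $t_{\rm mix}\le t$ and the marked nodes have stationary mass at least $\rho$. The worst-case cost of finding a marked node is $\Theta(t/\sqrt\rho)$. The lower bound holds with $\lfloor1/(C\rho)\rfloor$ stationary seeds.*

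PROOF. For the upper bound, apply Theorem 3 with $\varphi$ equal to the mark. For the lower bound, take $j=0$ and $D=S=\lfloor1/(5\rho)\rfloor$. With probability $1-o(1)$, the marked mass in $H_1$ is $(1\pm o(1))/(4D)\ge\rho$. The graph $H_0$ has no marked node. Accept when the output is marked, and apply Lemma 9. □

Consequently, for small constant error, Theorem 3 has the optimal dependence on $t$ and $\rho$ for prescribed distributions.

The distributions proportional to $\deg(v)^\alpha$ were studied in [10]. For each fixed $\alpha\in[0,1)$, sampling from them on $\mathcal G(t,d)$ with error $1/4$ also costs $\Theta(t\sqrt d)$. The upper bound uses $\varphi=\deg^{\alpha-1}\ge1/\deg$. For the lower bound, increase $c$ until $D/c^{1-\alpha}=o(1)$. The leaves of $G_1$ then carry almost all the target mass, and the proof of Theorem 10 applies.

### 5.2 Estimating averages

**THEOREM 12.** *Let $t,d\ge C$ and $\epsilon\le1/C$.*

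*(i) On graphs with $t_{\rm mix}\le t$, estimating the stationary mass of the marked nodes within $\pm\epsilon$ has worst-case cost $\Omega(t/\epsilon)$, even with $\lfloor1/(C\epsilon^2)\rfloor$ stationary seeds. One seed and $O((t/\epsilon)\log(1/\epsilon))$ queries suffice.*

*(ii) On $\mathcal G(t,d)$, estimating $d_{\rm avg}$ within a factor $1\pm\epsilon$ has worst-case cost $\Omega(t\sqrt d/\epsilon)$, even with $\lfloor d/(C\epsilon^2)\rfloor$ stationary seeds. One seed and $O((t\sqrt d/\epsilon)\log(d/\epsilon))$ queries suffice.*

PROOF. Amplitude estimation [8] uses $r$ runs to estimate an acceptance probability $p$ within $O(\sqrt p/r+1/r^2)$, with probability at least $8/\pi^2$. For (i), walk $O(t\log(1/\epsilon))$ steps, accept at a marked node, and take $r=O(1/\epsilon)$. For (ii), walk $O(t\log(d/\epsilon))$ steps and accept with probability $1/\deg$. Then $p=(1\pm\epsilon/10)/d_{\rm avg}$, and $r=O(\sqrt d/\epsilon)$ suffices.

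For the lower bound in (i), let $D=2j+1$ be the largest odd integer at most $1/(10\epsilon)$. Then $S=\Theta(\epsilon^{-2})$. The marked masses in $H_0$ and $H_1$ are within $O(\delta)$ of two numbers that differ by $1/(4D)\ge2.5\epsilon$.

For the lower bound in (ii), take $j=\lfloor1/(10\epsilon)\rfloor$ and $D=j\lfloor d/3\rfloor$. Then $S=\Theta(d/\epsilon^2)$. By Lemma 7, both $G_0$ and $G_1$ lie in $\mathcal G(t,d)$ with probability $1-o(1)$. Up to a factor $1\pm O(\delta)$, the ratio of their average degrees is
$$\frac{1+1/p_0}{1+1/p_1}=1+\frac1{2j(1+p_1)}\ge1+\frac{10\epsilon}3.$$

In both cases $\delta=o(\epsilon)$. Comparing the stopped crawler's estimate with a fixed threshold therefore gives an acceptance gap of at least $1/3-0.02-o(1)>0.3$. Lemma 9 completes the proof. □

## 6. RELATED WORK

The query complexity of uniform node sampling was formulated in [10]. The closest earlier result is that of Chierichetti and Haddadan [11]. They proved the classical $\Omega(t_{\rm mix}d_{\rm avg})$ bound for a polynomial range of parameters, together with bounds for estimating averages. Their proof shows that a short crawl never touches the hidden part of the graph. That argument is unavailable for queries in superposition. Ben-Hamou, Oliveira, and Peres [6] studied parameter estimation from classical walks, and Ben-Eliezer et al. [5] studied drawing many nodes.

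Szegedy [24] and Magniez et al. [18] developed quantum walk search, with the coherent stationary state as a separate setup cost. Theorem 11 shows that, in the worst case, $1/(C\rho)$ classical samples cannot replace this state. Apers [3] prepares it from a single seed in $\tilde O((mt_{\rm mix})^{1/3})$ walk steps, so lower bounds like ours need graphs that are polynomially large. Montanaro [20] gave general quantum speedups for Monte Carlo estimation. Our upper bounds are applications of the same amplitude techniques [8].

Aharonov et al. [1] and Richter [23] studied how quickly quantum walks can produce a stationary sample. Our lower bounds concern the work that remains after such samples have been supplied. Nayak and Wu [21] proved the quantum lower bound for estimating a mean under random access. Theorem 12 multiplies that bound by the mixing time.

Among quantum lower bounds for graph oracles, Ambainis, Childs, and Liu [2] treated expansion testing by the polynomial method. Carolan et al. [9] and Miloschewsky and Podder [19] used compressed permutation oracles to prove that finding paths in welded trees is hard. Gilani and Zhou [13] applied a compressed oracle to subgraph detection. Theorem 5 belongs to the same line of methods [14, 26]. It compresses an entire neighbor list at each query, and it turns the resulting record into a simulator whose query cost does not depend on the degree.

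## 7. CONCLUSIONS

The product structure conjectured in [10] persists for quantum crawlers, with a square root on the average degree alone. The same holds for search and, up to a logarithm, for estimation, even with many stationary seeds.

Three questions remain. We do not know the smallest graph size at which the product bound takes effect, and we have not optimized our polynomial. We do not know whether the logarithms in Theorem 12 are necessary. Finally, our graphs have large maximum degree, and it would be interesting to obtain Theorems 11 and 12(i) without loss on graphs of bounded degree.

## 8. REFERENCES

[1] D. Aharonov, A. Ambainis, J. Kempe, and U. Vazirani. Quantum walks on graphs. In *STOC*, 2001.

[2] A. Ambainis, A. M. Childs, and Y.-K. Liu. Quantum property testing for bounded-degree graphs. In *RANDOM*, 2011.

[3] S. Apers. Quantum walk sampling by growing seed sets. In *ESA*, 2019.

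[4] A. Belovs and D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003, 2023.

[5] O. Ben-Eliezer, T. Eden, J. Oren, and D. Fotakis. Sampling multiple nodes in large networks: Beyond random walks. In *WSDM*, 2022.

[6] A. Ben-Hamou, R. I. Oliveira, and Y. Peres. Estimating graph parameters with random walks. arXiv:1709.00869.

[7] C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 26(5), 1997.

[8] G. Brassard, P. Høyer, M. Mosca, and A. Tapp. Quantum amplitude amplification and estimation. *Contemporary Mathematics*, 305:53–74, 2002.

[9] J. Carolan, A. M. Childs, M. Coudron, and A. S. Gilani. A quantum lower bound for path finding in welded trees. arXiv:2609.26712, 2026.

[10] F. Chierichetti, A. Dasgupta, R. Kumar, S. Lattanzi, and T. Sarlós. On sampling nodes in a network. In *WWW*, pages 471–481, 2016.

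[11] F. Chierichetti and S. Haddadan. On the complexity of sampling vertices uniformly from a graph. In *ICALP*, 2018.

[12] A. M. Childs, R. Cleve, E. Deotto, E. Farhi, S. Gutmann, and D. A. Spielman. Exponential algorithmic speedup by a quantum walk. In *STOC*, 2003.

[13] A. S. Gilani and X. Zhou. Superlinear quantum query lower bounds for subgraph detection. arXiv:2609.40263, 2026.

[14] Y. Hamoudi and F. Magniez. Quantum time-space tradeoff for finding multiple collision pairs. In *TQC*, 2021.

[15] P. Høyer, T. Lee, and R. Špalek. Negative weights make adversaries stronger. In *STOC*, 2007.

[16] T. Lee, R. Mittal, B. W. Reichardt, R. Špalek, and M. Szegedy. Quantum query complexity of state conversion. In *FOCS*, 2011. arXiv:1011.3020.

[17] D. Levin, Y. Peres, and E. Wilmer. *Markov Chains and Mixing Times*. American Mathematical Society, 2009.

[18] F. Magniez, A. Nayak, J. Roland, and M. Santha. Search via quantum walk. *SIAM J. Comput.*, 40(1), 2011.

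[19] D. Miloschewsky and S. Podder. Hardness of pathfinding in a welded tree. arXiv:2609.20651, 2026.

[20] A. Montanaro. Quantum speedup of Monte Carlo methods. *Proc. R. Soc. A*, 471, 2015.

[21] A. Nayak and F. Wu. The quantum query complexity of approximating the median and related statistics. In *STOC*, 1999.

[22] Y. Peres and P. Sousi. Mixing times are hitting times of large sets. *J. Theoret. Probab.*, 28, 2015.

[23] P. C. Richter. Quantum speedup of classical mixing processes. *Phys. Rev. A*, 76, 2007.

[24] M. Szegedy. Quantum speed-up of Markov chain based algorithms. In *FOCS*, 2004.

[25] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

[26] M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. In *CRYPTO*, 2019.
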